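\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Unequal Costs in High-Dimensional Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People who are judged by a published classifier can change the features it sees, and some can do so more cheaply than others. Hu, Immorlica, and Vaughan showed that such differences tilt a learner's errors toward the advantaged group. We determine the value of their game with linear costs, over all classifiers and up to vanishing terms, when features are numerous and the population is insensitive to small noise. The optimal error equals the mass of a maximum matching between qualified disadvantaged candidates and the unqualified advantaged candidates who can always imitate them. It depends on the disadvantaged group's costs only through the \emph{smallest} cost gap between the groups, provided many features share that gap, and even if those features are irrelevant to the label. The proof shows that a classifier, which never observes effort, can nevertheless impose an ordeal of almost exactly known cost. The same construction gives a revelation principle: for any fixed number of groups, one published randomized classifier can approximate any truthful mechanism with observable ordeals, and so any interactive screening protocol. For two groups we describe all attainable acceptance probabilities and payoffs. A group-blind rule can favor the group with the higher costs, by a factor that we determine exactly, but it cannot reverse the ordering of payoffs.
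\end{abstract}

\section{Introduction}

An application for a loan, a university place, or a public benefit rarely turns on one number. It is assessed on a long list of items. Many of them say little about the applicant, and each takes time or money to bring up to standard. Applicants who know the rule will work to satisfy it, and how far they get depends on their social position.

Hu, Immorlica, and Vaughan \cite{hiv} modeled this situation as a Stackelberg game. A learner publishes one classifier for two groups, candidates raise their features at a cost, and one group pays more than the other. For $d$ features, linear costs, and halfspace labels, they found that either group alone can be classified perfectly, and that a learner facing both trades false positives on the advantaged group against false negatives on the disadvantaged group. They computed the penalty of a hyperplane, but the optimum over all classifiers remained undetermined. It was therefore unclear how much of the harm comes from inequality and how much from using a simple rule. We ask: \emph{How much error do unequal costs force on a learner who may publish any group-blind classifier, and must that error always favor the same group?}

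We answer both questions in high dimension. The learner's basic difficulty is that she sees features and not effort. She would like to exhaust the budgets of the candidates she wants, so that their imitators have as little as possible left to spend. A demand placed on one feature does not achieve this, since its cost depends on a starting value that only the candidate knows. Many tiny demands do achieve it, since their total cost concentrates. We show that such \emph{red tape} can be imposed on the very features that the learner is trying to read, at several levels simultaneously, with almost no loss of information.

Our first main result, Theorem~\ref{thm:main}, gives the value of the game. Let $r$ be the largest ratio, over features, of the advantaged group's cost to the disadvantaged group's cost. Any classifier that admits a disadvantaged candidate also admits each advantaged candidate who can reach her starting point at cost $1-r$. When many features have ratio close to $r$, this is asymptotically the only obstruction, and the optimal error is the mass of a maximum matching of such pairs. So manipulation alone costs the learner almost nothing, and unequal costs matter only through the smallest gap. The theorem allows nonlinear labels, correlated features, and any number of groups whose gaps are smallest on a common set of features.

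Our second main result, Theorem~\ref{thm:rev}, treats randomized classifiers and needs no ordering of the groups. A single published rule can reproduce the acceptance probabilities and payoffs of any truthful mechanism that is allowed to observe effort. The learner's bilevel problem thus becomes a linear program. For two groups we describe its feasible set explicitly (Theorem~\ref{thm:two}). If the cost ratios range over $[r_-,r_+]$, a disadvantaged candidate can be up to $(1-r_-)/(1-r_+)$ times as likely to be accepted as an advantaged candidate with the same features, and no more. The direction of the errors found in \cite{hiv} therefore depends on the classifier being deterministic. The ordering of payoffs does not.

\subsection{Related Work}

Hardt et al.\ \cite{hardt} compete with all classifiers for separable costs and minima of a few such costs, and prove hardness for general metrics. Unequal costs were studied in \cite{hiv} and by Milli et al.\ \cite{milli}, and later work optimizes fairness objectives under them \cite{keswani,diana}. The tractable cases in this literature reduce a classifier to a few thresholds or restrict the hypothesis class. No such reduction is available here, since a candidate cannot give up one feature to pay for another. Trachtenberg and Rosenfeld \cite{tr}, working mainly with Euclidean costs, show that manipulation makes many decision boundaries impossible to realize. For linear costs we find that this loss of expressiveness vanishes in measure as the dimension grows. That randomization can help a strategic learner is known \cite{bg,gg}.

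Two lines of work are closest to our matching formula. Zhang, Cheng, and Conitzer \cite{zcc} and Krishnaswamy et al.\ \cite{krish} find optimal classifiers by minimum cut when the relation ``can report'' is transitive, and \cite{zcc} proves NP-hardness without transitivity. Movement within a budget is not transitive. Bhagoji et al.\ \cite{bcm} and Pydi and Jog \cite{pj} express optimal adversarial risk through optimal transport, and our lower bound and use of duality follow theirs. In their setting a dual solution is readily turned into a classifier. In ours it is only a list of the candidates whom the learner would like to admit, and the main task is to build a classifier that admits them and few others.

Screening through ordeals goes back to Nichols and Zeckhauser \cite{nz}. The easy direction of our revelation principle is Myerson's argument \cite{myerson}. Kephart and Conitzer \cite{kc} characterize when truthful reporting is without loss under reporting costs, and Perez-Richet and Skreta \cite{ps} replace mechanisms by score-based rules when the requested scores are deterministic. Deneckere and Severinov \cite{ds} show that many signals, each costly to misrepresent, enlarge the set of implementable outcomes. We instead simulate an instrument that the learner lacks, using features that may carry no information about the label. Beyhaghi et al.\ \cite{bey} show, in a model with skills and budgets, that randomized admission can favor students with lower attainable scores. Our proofs borrow subtractive dithering \cite{roberts}, Gaussian smoothing of classifiers \cite{crk}, and the quadratic scoring rule \cite{brier}.

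\section{Model Formalization}

We use the linear-cost game of \cite{hiv}, with $k$ groups, general labels, and feature space $\R^d$ in place of the unit cube. Vector inequalities are componentwise, and $|\cdot|$ is the Euclidean norm.

\begin{definition}[The game]
A candidate's type $(m,x)\in\Theta=[k]\times\R^d$ is drawn from a known distribution. Group $m$ has a cost vector $c_m\in(0,\infty)^d$ and a Borel labeling $h_m:\R^d\to\{0,1\}$. A type is \emph{qualified} if $h_m(x)=1$.
\begin{enumerate}
\item The learner publishes a classifier, given by a closed acceptance set $S\subseteq\R^d$.
\item The candidate may move to any $y\ge x$ at cost $c_m\cdot(y-x)$. Acceptance is worth $1$ to her, so she is accepted exactly when she can reach $S$ at cost at most $1$.
\end{enumerate}
False negatives and false positives cost the learner $C_{FN},C_{FP}\in(0,1]$. We write $\OPT$ for the infimum of her expected penalty.
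\end{definition}

Let $\mu$ be $C_{FN}$ times the type distribution restricted to qualified types, and let $\nu$ be $C_{FP}$ times its restriction to unqualified types. Accepting the types in $T$ incurs the penalty $\mu(T^c)+\nu(T)$. Let $c_{\min}=\min_{m,i}c_{m,i}$.

Throughout Section~\ref{sec:eq} we keep the two ordering assumptions of \cite{hiv}: $c_1\le\dots\le c_k$ and $h_1\le\dots\le h_k$. When $k=2$ we call the advantaged group $A=1$ and the disadvantaged group $B=2$, and we put $r=\max_i c_{A,i}/c_{B,i}$.

\begin{definition}[Cost profiles]
A profile $a\in(0,\infty)^k$ is \emph{$(n,\zeta)$-abundant} on a set $I$ of $n$ features if $(1-\zeta)a_m\le c_{m,i}\le a_m$ for all $m$ and all $i\in I$. A profile $\gamma_1\le\dots\le\gamma_k$ is a \emph{least-gap profile} if
\begin{equation}\label{eq:gap}
c_l\le(\gamma_l/\gamma_m)\,c_m\qquad\text{whenever }l\le m.
\end{equation}
\end{definition}

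A random vector $\eta$ is $\sigma$-sub-Gaussian if $\E e^{v\cdot\eta}\le e^{\sigma^2|v|^2/2}$ for all $v$. Our bounds hold for every population and involve the following quantity.

\begin{definition}[Sensitivity]
For $N\subseteq[d]$, let $s_N(\sigma)$ be the supremum of the total variation distance between $(m,h_m(x),x)$ and $(m,h_m(x),x+\eta)$, over $\sigma$-sub-Gaussian $\eta$ that are independent of the type and vanish outside $N$. Put $s=s_{[d]}$.
\end{definition}

\subsubsection*{Remark on abundance}
Each feature can be measured in units of our choosing, so abundance concerns only cost ratios. With two groups, rescale the $n$ features with the largest ratios so that $c_{B,i}=1$. Then $(r,1)$ is a least-gap profile, and it is $(n,\zeta)$-abundant, where $(1-\zeta)r$ is the $n$th largest ratio. If the ratios are drawn independently from a fixed distribution, then $\zeta\to0$ whenever $n=o(d)$. With any number of groups whose cost vectors are proportional, we may take $n=d$ and $\zeta=0$.

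\subsubsection*{Remark on sensitivity}
Call an instance \emph{smoothed} if three conditions hold. First, in each group $x=x_0+G$, where $x_0$ has an arbitrary distribution and $G$ is an independent standard Gaussian. Second, each $h_m$ is a Boolean function of at most $n_h=O(1)$ halfspaces. Third, all costs and profiles lie between two positive constants. Stretching features by bounded factors preserves this class. Appendix~\ref{app:prelim} shows that the first two conditions give
\begin{equation}\label{eq:smooth}
s_N(\sigma)\le n_h\sigma+2\sqrt{\#N}\,\sigma^2 .
\end{equation}
We use smoothed instances only to turn our bounds into explicit rates.

\section{Equilibrium Analysis}\label{sec:eq}

We first identify errors that occur in every dimension. We then show how to avoid all others, beginning with the simple case in which many features are irrelevant. Fix a least-gap profile $\gamma$, taken proportional to $(r,1)$ when there are two groups.

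\subsection{Unavoidable Errors}

\begin{definition}[Imitation matching]\label{def:match}
For $\eps\ge0$, let $E_\eps$ be the set of pairs of types $((m,x),(l,x'))$ with
\[
x'\le x\qquad\text{and}\qquad c_l\cdot(x-x')\le 1-\gamma_l/\gamma_m+\eps .
\]
A \emph{matching} on a relation is a measure concentrated on it whose first marginal is at most $\mu$ and whose second is at most $\nu$. Let $M(\eps)$ be the supremum of the masses of matchings on $E_\eps$, and let $M=M(0)$.
\end{definition}

With two groups, a matching on $E_0$ pairs qualified $B$ candidates $x$ with unqualified $A$ candidates $x'\le x$ such that $c_A\cdot(x-x')\le1-r$. Whatever the first candidate can afford to do, the second can copy at cost $r$, having spent at most $1-r$ to catch up. One member of each pair must be misclassified.

\begin{proposition}[Lower Bound in Every Dimension]\label{prop:lower}
$\OPT\ge M$. With two groups, every classifier incurs a penalty of at least $M$ from false negatives on $B$ and false positives on $A$ alone.
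\end{proposition}

In low dimension this bound can be far from the truth. With one group $M=0$, yet if $d=1$ then accepting any point admits a whole interval of length $1/c$. Labels that alternate on a finer scale cannot be matched.

\subsection{Irrelevant Features}

\begin{example}\label{ex:check}
Two equally large groups have a score $x_1$ that is uniform on $[0,1]$. Candidates are qualified when $x_1\ge\frac12$, and $C_{FN}=C_{FP}=1$. The score costs $3$ per unit for $A$ and $4$ for $B$. The best classifier is a threshold, with error $\frac12(\frac13-\frac14)=\frac1{24}$.

Now add $n$ irrelevant features, independent and uniform on $[0,1]$, each costing $r\in[\frac34,1]$ for $A$ and $1$ for $B$. Accept when $y_1\ge\frac12$ and every irrelevant feature is at least $b$, where $b$ is slightly below $\sqrt{2/n}$. Completing this checklist costs almost every $B$ candidate just under $1$, and almost every $A$ candidate about $r$. The error tends to $(1-r)/6$, which is $M$. Group $B$'s cost for the only relevant feature has dropped out of the answer.
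\end{example}

This classifier is \emph{monotone}: raising a feature never hurts. Such checklists solve the game among monotone classifiers whenever irrelevant features are plentiful.

\begin{proposition}[Checklists]\label{prop:check}
Fix an instance with nondecreasing labelings and a least-gap profile $\gamma$. Define $M^\uparrow$ as $M$ was defined, but with the relation $c_l\cdot(x-x')_+\le1-\gamma_l/\gamma_m$. Append $n$ features that cost $\gamma_m$ for group $m$, are ignored by the labels, and are uniform on $[0,1]$ independently of each other and of the type. Then the optimal penalty among monotone classifiers is at least $M^\uparrow$, and it converges to $M^\uparrow$ as $n\to\infty$.
\end{proposition}

\subsection{General Populations}\label{sec:general}

The checklist relies on features that are independent, have the same distribution in all groups, and can be overwritten without harm. None of this is necessary.

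\begin{theorem}[Value of the Game]\label{thm:main}
Let the least-gap profile $\gamma$ be $(n,\zeta)$-abundant on $I$, with $n\ge2$, and suppose that
\[
\eps:=\frac{\gamma_k}{\gamma_1}\Big(\zeta+6\sqrt{\frac{\log n}{n}}\Big)\le1 .
\]
Then for every population and every $\sigma>0$,
\begin{equation}\label{eq:sandwich}
M\;\le\;\OPT\;\le\;M(\eps)+s_I(2\sigma)+\frac{2\sqrt{\log n}}{\gamma_1n\sigma}+\frac4n .
\end{equation}
Moreover, for all $\eps\ge0$ and $\sigma>0$,
\begin{equation}\label{eq:cont}
M(\eps)\le M+s(\sigma)+\frac{\eps}{c_{\min}\sigma}.
\end{equation}
\end{theorem}

We outline the construction here. All proofs are in the appendix. The learner lays a fine, randomly shifted grid of spacing $2\delta$ on each feature in $I$ and publishes it. For $J\subseteq I$, \emph{door} $J$ consists of the vectors whose features in $J$ lie on the grid. Whatever a candidate's starting point, the distances by which she must round up are independent and uniform. Reaching the door therefore costs her very nearly $\gamma_m\delta\,\#J$. After subtracting $\delta$ from each rounded feature, the learner sees the original features, plus small centered noise, plus any further movement, for which the candidate pays full price.

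Each group receives a door that just exhausts its budget, and the dual of the matching problem tells the learner whom to accept there. One difficulty remains. Different doors add different noise, and a candidate will pick the one that suits her. To prevent this, the rule at each door is averaged over a small Gaussian and over the rounding noise of the features that the door leaves free. All doors then carry the same total noise in distribution, and concentration makes their readings of a candidate agree.

\begin{corollary}[Rates]\label{cor:rates}
For smoothed instances satisfying the hypotheses of Theorem~\ref{thm:main},
\[
M\le\OPT\le M(\eps)+O\big(\sqrt{\log n/n}\big),
\]
uniformly in $d$ and $k$. If also $\zeta=0$ and $n=\Omega(d)$, then
\[
\OPT=M+O\big(d^{-1/6}\log^{1/3}d\big).
\]
\end{corollary}

The additive terms in \eqref{eq:sandwich} also vanish under much cheaper manipulation. If $\gamma_1=n^{-1/2}$, so that the red tape itself moves a candidate a constant Euclidean distance, then \eqref{eq:smooth} and $\sigma=n^{-1/3}$ make them $O(n^{-1/6}\sqrt{\log n})$.

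\begin{corollary}[What Drives the Error]\label{cor:struct}
Consider smoothed two-group instances in which $\Omega(d)$ features attain the ratio $r$, and let $d\to\infty$.
\begin{enumerate}
\item Up to $o(1)$, the optimal penalty depends on $c_B$ only through $r$. A subsidy to $B$ that leaves $r$ unchanged does not improve the learner's accuracy, however relevant the subsidized features are.
\item If $h_A=h_B$ and $r=1$, then $\OPT=o(1)$, regardless of the gaps on the remaining features.
\item Every classifier within $o(1)$ of optimal incurs a penalty of $o(1)$ from false negatives on $A$ and false positives on $B$.
\end{enumerate}
\end{corollary}

The last statement extends the inequality-reinforcing pattern of \cite{hiv} to nonlinear labels.

With three or more groups, it matters that the same features have the smallest gap for every pair. Take $c_1=(2,1)$, $c_2=(2,3)$, and $c_3=(4,4)$, a qualified type $(3,x)$, and unqualified types $(1,x-(0.3,0))$ and $(2,x-(0.15,0))$. Accepting only $x+(\frac14,0)$ keeps out the first imitator, and accepting only $x+(0,\frac14)$ keeps out the second. But $c_1+c_2=c_3$, so every move that the qualified type can afford costs group 1 at most $0.4$ or group 2 at most $0.6$. One imitator always gets in, however many copies of the two features we add. The framework of the next section accommodates such costs.

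\section{Learner Randomization Strategies}\label{sec:rand}

A \emph{randomized classifier} is an upper semicontinuous function $f:\R^d\to[0,1]$. A candidate chooses $y\ge x$ to maximize her payoff $f(y)-c_m\cdot(y-x)$ and is then accepted with probability $f(y)$. Let $\OPT_{\rm rand}$ be the infimum of the learner's penalty. Our results hold for every Borel choice of best responses. Labels are now arbitrary, and until Section~\ref{sec:two} the costs need not be ordered.

\subsection{Mechanism Formalization}

Fix profiles $a^1,\dots,a^L$ such that each feature's cost column $(c_{m,i})_{m\in[k]}$ is a nonnegative combination of them. Write $a_m=(a^1_m,\dots,a^L_m)$, and assume that $a_1,\dots,a_k$ are distinct. For two groups with nonproportional costs, the two extreme ratios supply such profiles.

We compare our learner with a stronger one, who has $L$ observable ordeals at her disposal. Ordeal $j$ costs group $m$ the amount $a^j_m$ per unit and leaves all features unchanged.

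\begin{definition}[Truthful mechanism]
A mechanism assigns to each type an acceptance probability $q_m(x)\in[0,1]$ and ordeals $t_m(x)\in\R_+^L$, both Borel in $x$. It gives the payoff $U_m(x)=q_m(x)-a_m\cdot t_m(x)$. It is \emph{truthful} if $U_m\ge0$ and
\begin{equation}\label{eq:ic}
U_m(x)\ge q_l(z)-a_m\cdot t_l(z)-c_m\cdot(z-x)\qquad\text{for all }m,l\text{ and }z\ge x .
\end{equation}
Let $\LP$ be the infimum of $\int(1-q)\,d\mu+\int q\,d\nu$ over truthful mechanisms.
\end{definition}

This is an infinite-dimensional linear program. It also bounds what can be done by a \emph{protocol}, by which we mean any randomized procedure with finitely many rounds in which the learner observes only messages and presented features. Features can only rise, and the candidate chooses and pays for every rise.

\begin{proposition}[From Protocols to Mechanisms]\label{prop:easy}
In every dimension, the acceptance probabilities and payoffs induced by a randomized classifier, or by any protocol, are those of a truthful mechanism.
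\end{proposition}

\subsection{A Revelation Principle for Classifiers}

In high dimension the converse holds, up to a slight blurring of the features.

\begin{theorem}[From Mechanisms to Classifiers]\label{thm:rev}
There is a constant $K$, depending only on the profiles and $c_{\min}$, with the following property. Suppose that $a^1,\dots,a^L$ are $(n,\zeta)$-abundant on disjoint sets, with $n\ge K$. Let $\eps=\zeta+\sqrt{\log n/n}$ and $\eps\le\sigma\le1$. Then there is a $2\sigma$-sub-Gaussian vector $\eta$ such that, for every truthful mechanism and every population, some randomized classifier does the following. For all but a $1/n$ fraction of candidates $(m,x)$, every best response gives an acceptance probability and a payoff within $K\sqrt{\eps/\sigma}$ of
\[
\E_\eta\,q_m(x+\eta)\qquad\text{and}\qquad\E_\eta\,U_m(x+\eta),
\]
respectively. Consequently
\[
\LP\le\OPT_{\rm rand}\le\LP+s(2\sigma)+K\sqrt{\eps/\sigma}+1/n .
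\]
\end{theorem}

For smoothed instances with fixed profiles, $\zeta=0$, and $n=\Omega(d)$, the choice $\sigma=d^{-3/10}$ gives
\begin{equation}\label{eq:randrate}
\OPT_{\rm rand}=\LP+O\big(d^{-1/10}\log^{1/4}d\big).
\end{equation}
Messages, multiple rounds, and observable ordeals then add nothing in the limit to what one published rule can do. Since the theorem reproduces payoffs as well as decisions, it also serves a learner who cares about candidates' welfare.

The proof opens one door for each vector of ordeals on a fine grid. A truthful mechanism may leave candidates indifferent between very different options, and small errors could then change their choices. We therefore first mix in a scoring rule that makes truthfulness strict.

\subsection{Group Outcomes Under Randomization}\label{sec:two}

We return to two groups. Suppose that all ratios $c_{A,i}/c_{B,i}$ lie in $[r_-,r_+]$, where $0<r_-<r_+\le1$, and take profiles proportional to $(r_-,1)$ and $(r_+,1)$. A deterministic classifier that accepts $(B,x)$ must accept $(A,x)$. The next result says exactly how far randomization relaxes this. Put $\rho=(1-r_+)/(1-r_-)$.

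\begin{theorem}[Attainable Outcomes for Two Groups]\label{thm:two}
Borel functions $q_A,q_B,U_A,U_B$ come from a truthful mechanism if and only if $0\le U_m\le q_m\le1$, $U_m(z)-U_m(x)\le c_m\cdot(z-x)$ for all $z\ge x$, and
\begin{equation}\label{eq:two}
(1-r_+)q_B+r_+U_B\;\le\;U_A\;\le\;(1-r_-)q_A+r_-U_B .
\end{equation}
This has the following consequences.
\begin{enumerate}
\item In every dimension, every randomized classifier satisfies $U_A(x)\ge U_B(x)$ and $q_A(x)\ge\rho\,q_B(x)$ for all $x$. Equality in the second bound forces $U_B(x)=0$.
\item Fix $r_\pm$, and consider smoothed instances in which each of the two ratios is attained by $\Omega(d)$ features. As $d\to\infty$, the constant $\rho$ cannot be improved, and
\[
\OPT_{\rm rand}\le\rho\,C_{FP}\Pr[m=A,\ h_A(x)=0]+o(1).
\]
In particular, if $r_+=1$ then $\OPT_{\rm rand}=o(1)$, even when $h_A\ne h_B$.
\end{enumerate}
\end{theorem}

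The extremal rule offers two routes. One gives certain acceptance after heavy red tape on the features where the gap is smallest. The other gives a lottery after light red tape on the features where the gap is largest. Advantaged candidates can afford the first route but are drawn to the second. When $r_+=1$, the lottery can have an arbitrarily small chance of success, and the learner effectively applies a separate rule to each group. She could not do so if features were immutable, since candidates with equal features would then be indistinguishable.

\section{Discussion}

A learner with many features and an unrestricted classifier loses accuracy only through a specific set of pairs, in each of which an advantaged candidate can copy anything that a disadvantaged one can afford. The gap that defines these pairs is the smallest widely shared one. It may have nothing to do with the features that measure merit.

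These results are not a recommendation to use red tape. With $r=1$, the checklist of Example~\ref{ex:check} is almost perfectly accurate on both groups and would pass any audit based on error rates. It also leaves almost every candidate with a payoff near zero. A learner who minimizes error has a reason to add burdensome and irrelevant requirements, and only an audit of candidates' costs would detect the harm. Theorem~\ref{thm:two} shows which payoffs are compatible with a given set of decisions. It also shows that formal group-blindness can be a very weak constraint.

Our analysis has limits. It assumes known linear costs, and the classifiers of Theorems~\ref{thm:main} and~\ref{thm:rev} are not monotone. We obtain monotone rules only in the setting of Proposition~\ref{prop:check}. We have not tried to optimize the rates, and we do not address learning from samples. The value of the deterministic game for three or more groups without common least-gap features remains open.

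\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

\subsubsection{Sensitivity}
Let $\varphi_m,\psi_m:\R^d\to[0,1]$ be Borel, and let $\eta$ be as in the definition of $s_N(\sigma)$. Then
\begin{equation}\label{eq:blur}
\int\E[1-\varphi_m(x+\eta)]\,d\mu+\int\E\,\psi_m(x+\eta)\,d\nu\le\int(1-\varphi)\,d\mu+\int\psi\,d\nu+s_N(\sigma).
\end{equation}
Indeed, the two sums of integrals are expectations of the same $[0,1]$-valued function under the two laws in that definition.

To prove \eqref{eq:smooth}, we pass through the law of $(m,h_m(x+\eta),x+\eta)$. For a unit vector $w$, the variable $w\cdot x$ has density at most $1$ in each group, and $\E|w\cdot\eta|\le\sigma$. Hence $\Pr[h_m(x)\ne h_m(x+\eta)]\le n_h\sigma$. The remaining distance is at most that between $G+\eta$ and $G$, which is at most $\frac12\sqrt{\chi^2}$ for their $\chi^2$-divergence. Let $\eta'$ be an independent copy of $\eta$, let $p=\#N$, and let $G_N$ be $G$ with its coordinates outside $N$ set to zero. If $p\sigma^4\le\frac12$, then
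\[
1+\chi^2=\E e^{\eta\cdot\eta'}\le\E e^{\sigma^2|\eta'|^2/2}=\E e^{\sigma G_N\cdot\eta'}\le\E e^{\sigma^4|G_N|^2/2}=(1-\sigma^4)^{-p/2}\le1+2p\sigma^4 .
\]
This gives \eqref{eq:smooth}. If $p\sigma^4>\frac12$, the bound is trivial.\qed

\subsubsection{Duality}
For a closed relation $E\subseteq\Theta^2$, let $M_E$ be the supremum of the masses of matchings on $E$. For $P\subseteq\Theta$, let $E(P)=\{\tau':(\tau,\tau')\in E\text{ for some }\tau\in P\}$ and $P_m=\{x:(m,x)\in P\}$.

\begin{lemma}\label{lem:dual}
$M_E=\inf\{\mu(P^c)+\nu(E(P)):P\text{ compact}\}$. If closed relations $E^j$ decrease to $E$, then $M_{E^j}\to M_E$.
\end{lemma}

\begin{proof}
Strassen's theorem \cite[Theorem 1.27]{villani} states that for probability measures $\mu',\nu'$ on a Polish space and a closed relation $E$, the supremum of $\pi(E)$ over couplings $\pi$ equals the infimum of $\mu'(P^c)+\nu'(E(P))$ over closed $P$. Add an isolated point $*$ that is related to nothing. Apply the theorem, after normalizing, to $\mu+\nu(\Theta)\delta_*$ and $\nu+\mu(\Theta)\delta_*$. Couplings restrict to matchings on $E$, and matchings extend to couplings. In the infimum we may assume $*\in P$. This proves the formula over closed $P$, and inner regularity of $\mu$ lets us take $P$ compact.

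For the second claim, take nearly optimal matchings on $E^j$. Their marginals are dominated by $\mu$ and $\nu$, so they are tight. A weak limit along a subsequence has mass $\lim_jM_{E^j}$, has dominated marginals, and is concentrated on every $E^j$. It is therefore a matching on $E$.
\end{proof}

\subsubsection{Doors}
Fix $I\subseteq N\subseteq[d]$ and $\delta,\sigma>0$. For a vector $v$, let $v_J$ agree with $v$ on $J$ and vanish elsewhere. Draw shifts $u_i$, $i\in I$, independently and uniformly from $[0,2\delta)$. For $J\subseteq I$, define the door
\[
\Lambda_J=\{y:y_i\in u_i+2\delta\mathbb Z\text{ for all }i\in J\}.
\]
Given $x$, let $e_i\in[0,2\delta)$ be the distance from $x_i$ up to $u_i+2\delta\mathbb Z$, and put $\xi_i=e_i-\delta$. For each fixed $x$, the $\xi_i$ are independent and uniform on $[-\delta,\delta)$.

Let $\xi'$ be an independent vector with this same law, and let $G$ be an independent standard Gaussian. For a bounded Borel function $\varphi$, put
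\[
\varphi^J(z)=\E\,\varphi(z+\sigma G_N+\xi'_{I\setminus J}),\qquad\bar\varphi=\varphi^\emptyset .
\]
Thus $\bar\varphi(x)=\E\varphi(x+\eta)$ for $\eta=\sigma G_N+\xi'_I$, which is $2\sigma$-sub-Gaussian when $\delta\le\sigma$.

\begin{lemma}[Red Tape]\label{lem:door}
Fix $x$, $J\subseteq I$, $\omega>0$, a vector $v$, and a Borel function $\varphi:\R^d\to[0,1]$.
\begin{enumerate}
\item The point $x+e_J$ lies in $\Lambda_J$. Every $y\in\Lambda_J$ with $y\ge x$ has the form $y=x+e_J+w$ with $w\ge0$, and then $y-\delta\one_J=x+\xi_J+w$.
\item $\Pr_u\big[|v\cdot\xi_J|>\omega\delta|v_J|\big]\le2e^{-\omega^2/2}$.
\item $\varphi^J$ is $(1/\sigma)$-Lipschitz in the coordinates $N$, and
\[
\Pr_u\big[|\varphi^J(x+\xi_J)-\bar\varphi(x)|>\omega\delta/\sigma\big]\le2e^{-\omega^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $x_i+e_i$ is the least grid point that is at least $x_i$. Part 2 is Hoeffding's inequality.

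For part 3, Gaussians of covariance $\sigma^2\mathrm{Id}$ whose means differ by $v$ are within $|v|/\sigma$ in total variation, which gives the Lipschitz bound. Next, $\xi_J+\xi'_{I\setminus J}$ has the law of $\xi'_I$, so $\E_u\varphi^J(x+\xi_J)=\bar\varphi(x)$ exactly. Write $\xi_i=\delta(2\Phi(g_i)-1)$, where the $g_i$ are independent standard Gaussians and $\Phi$ is their distribution function. This map is $\delta$-Lipschitz, so $\varphi^J(x+\xi_J)$ is a $(\delta/\sigma)$-Lipschitz function of $g$. An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\omega\ell$ with probability at most $2e^{-\omega^2/2}$ \cite[Theorem 5.6]{blm}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:eq}}

\subsubsection{Proof of Proposition~\ref{prop:lower}}
A matching on $E_0$ is concentrated on pairs $((m,x),(l,x'))$ whose first type is qualified and whose second is not. For such a pair, $l\ge m$ would force $x'=x$ and contradict $h_m\le h_l$. Hence $l<m$.

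Suppose $(m,x)$ can reach $y\in S$ at cost at most $1$. Then $y\ge x'$, and by \eqref{eq:gap},
\[
c_l\cdot(y-x')\le(\gamma_l/\gamma_m)\,c_m\cdot(y-x)+c_l\cdot(x-x')\le1 .
\]
So either the first type is a false negative or the second is a false positive. Integrating over the matching proves both claims.\qed

\subsubsection{Proof of Proposition~\ref{prop:check}}
Let $E^\uparrow_\eps$ be the relation $c_l\cdot(x-x')_+\le1-\gamma_l/\gamma_m+\eps$ on the original types, and let $M^\uparrow(\eps)$ be its matching value.

For the lower bound, extend a matching on $E^\uparrow_0$ by giving both members of each pair the same appended features. Again $l<m$, since otherwise $x'\ge x$ and $h_l(x')\ge h_m(x)$. If $(m,x)$ reaches $y$ in a monotone set $S$, then the componentwise maximum of $y$ and $x'$ lies in $S$. The type $(l,x')$ reaches it at cost at most $c_l\cdot(y-x)+c_l\cdot(x-x')_+\le1$. We conclude as before.

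For the upper bound, fix $\eps\in(0,1)$. By Lemma~\ref{lem:dual}, choose a compact $P$ with $\mu(P^c)+\nu(E^\uparrow_\eps(P))\le M^\uparrow(\eps)+\eps$. Put $\eps'=\eps\gamma_1/(2\gamma_k)$ and $b_m=\sqrt{2(1-\eps')/(n\gamma_m)}$. Accept a vector if, for some $m$, its original features dominate a point of $P_m$ and all its appended features are at least $b_m$. This set is closed and monotone.

For large $n$, a candidate with appended features $z$ has a shortfall $Z_m=\sum_i(b_m-z_i)_+$ with mean $nb_m^2/2=(1-\eps')/\gamma_m$ and variance at most $nb_m^3/3\to0$. So with probability tending to one, $\gamma_mZ_m\in[1-2\eps',1]$ for every $m$. On this event all types in $P$ are accepted. If $(l,x')$ is accepted through checklist $m$, then some $x\in P_m$ satisfies
\[
c_l\cdot(x-x')_+\le1-\gamma_lZ_m\le1-\gamma_l/\gamma_m+\eps ,
\]
so $(l,x')\in E^\uparrow_\eps(P)$. The penalty is thus at most $M^\uparrow(\eps)+\eps+o(1)$. Let $\eps\to0$ and apply the second part of Lemma~\ref{lem:dual}.\qed

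\subsubsection{Proof of Theorem~\ref{thm:main}}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound in \eqref{eq:sandwich}, we use doors with $N=I$ and
\[
\delta=\frac1{n\gamma_1},\qquad\Delta=2\delta\sqrt{n\log n},\qquad\alpha=\frac{2\delta\sqrt{\log n}}{\sigma}.
\]
We may assume $\delta\le\sigma$, since otherwise $\alpha>1$ and the bound is trivial. Note that $\delta\le\Delta$ and $\eps=\zeta\gamma_k/\gamma_1+3\Delta\gamma_k\le1$. Order $I$, and let $J_m$ consist of its first $\lfloor(1/\gamma_m-\Delta)/\delta\rfloor$ elements. This number lies between $0$ and $n$.

Take any compact $P\subseteq\Theta$, and put $Q=E_\eps(P)$. Let $\varphi_m$ and $\psi_l$ be the indicators of $P_m$ and $Q_l$. By the definition of $Q$,
\begin{equation}\label{eq:order}
\varphi_m(z+w)\le\psi_l(z)\qquad\text{for all $z$ and all $w\ge0$ with }c_l\cdot w\le1-\gamma_l/\gamma_m+\eps .
\end{equation}
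Averaging over translations shows that $\varphi_m^J$ and $\psi_l^J$ also satisfy \eqref{eq:order}, for every $J$. Draw $\theta$ uniformly from $(0,1)$, independently of $u$, and publish
\[
S=\bigcup_{m\in[k]}\big\{y\in\Lambda_{J_m}:\varphi_m^{J_m}(y-\delta\one_{J_m})\ge\theta\big\}.
\]
Each $\varphi_m^J$ is upper semicontinuous by Fatou's lemma. Hence $S$ is closed, and acceptance is a closed condition on $u$, $\theta$, and the type.

Fix $x$, and let $\chi$ be one of the functions $\varphi_m$ or $\psi_l$. Call $u$ \emph{good for $(x,\chi)$} if every initial segment $J$ of $I$ satisfies
\[
|\one\cdot\xi_J|\le\Delta\qquad\text{and}\qquad|\chi^J(x+\xi_J)-\bar\chi(x)|\le\alpha .
\]
Both conditions are trivial for the empty segment. Lemma~\ref{lem:door} with $\omega=2\sqrt{\log n}$, and a union bound over the other $n$ segments, show that $u$ is good with probability at least $1-4/n$. In that case $1/\gamma_m-3\Delta\le\one\cdot e_{J_m}\le1/\gamma_m$ for all $m$. Abundance then gives, for all $l$ and $m$,
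\begin{equation}\label{eq:doorcost}
c_m\cdot e_{J_m}\le1,\qquad c_l\cdot e_{J_m}\ge(1-\zeta)\gamma_l(1/\gamma_m-3\Delta)\ge\gamma_l/\gamma_m-\eps .
\end{equation}

\medskip\noindent\textbf{Claim 1:} A type $(m,x)$ is rejected with probability at most $1-\bar\varphi_m(x)+\alpha+4/n$.

Suppose $u$ is good for $(x,\varphi_m)$. By \eqref{eq:doorcost} the candidate can afford $x+e_{J_m}$. This point lies in $S$ if $\varphi_m^{J_m}(x+\xi_{J_m})\ge\theta$, and hence if $\theta\le\bar\varphi_m(x)-\alpha$.

\medskip\noindent\textbf{Claim 2:} A type $(l,x)$ is accepted with probability at most $\bar\psi_l(x)+\alpha+4/n$.

Suppose $u$ is good for $(x,\psi_l)$ and the candidate can afford a point $y$ in the $m$th part of $S$. Write $y=x+e_{J_m}+w$ with $w\ge0$. By \eqref{eq:doorcost}, $c_l\cdot w\le1-\gamma_l/\gamma_m+\eps$. Therefore \eqref{eq:order} gives
\[
\theta\le\varphi_m^{J_m}(x+\xi_{J_m}+w)\le\psi_l^{J_m}(x+\xi_{J_m})\le\bar\psi_l(x)+\alpha .
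\]
The last expression does not depend on the door she chose, which proves the claim.

\medskip
Integrate Claim 1 against $\mu$ and Claim 2 against $\nu$. These measures have total mass at most $1$. By \eqref{eq:blur}, the expected penalty is at most
\[
\mu(P^c)+\nu(Q)+s_I(2\sigma)+\alpha+4/n .
\]
Some fixed $(u,\theta)$ does at least as well, and it defines a deterministic classifier. Taking the infimum over $P$ and applying Lemma~\ref{lem:dual} proves \eqref{eq:sandwich}.

It remains to prove \eqref{eq:cont}. Take a compact $P$, and let $H$ be the set of qualified types. Now let $\varphi$ and $\psi$ be the indicators of $P\cap H$ and $E_0(P)\cup H$, so that
\[
\int(1-\varphi)\,d\mu+\int\psi\,d\nu=\mu(P^c)+\nu(E_0(P)).
\]
We have $\varphi_m(z+w)\le\psi_l(z)$ whenever $w\ge0$ and $c_l\cdot w\le(1-\gamma_l/\gamma_m)_+$. If $\gamma_l\le\gamma_m$, this is the definition of $E_0(P)$. Otherwise $l>m$ and $w=0$, and it follows from $h_m\le h_l$. The averages $\tilde\varphi,\tilde\psi$ over translation by $\sigma G$ inherit this inequality and are $(1/\sigma)$-Lipschitz.

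For a pair in $E_\eps$, split $x-x'=w+w'$ with $w,w'\ge0$, $c_l\cdot w\le(1-\gamma_l/\gamma_m)_+$, and $c_l\cdot w'\le\eps$. Then $|w'|\le\eps/c_{\min}$ and $\tilde\varphi_m(x)\le\tilde\psi_l(x'+w')$. It follows that
\[
1\le\big(1-\tilde\varphi_m(x)\big)+\tilde\psi_l(x')+\frac{\eps}{c_{\min}\sigma}.
\]
Integrate over any matching on $E_\eps$, apply \eqref{eq:blur}, and take the infimum over $P$.\qed

\subsubsection{Proofs of Corollaries~\ref{cor:rates} and~\ref{cor:struct}}
Insert \eqref{eq:smooth} into \eqref{eq:sandwich} with $\sigma=n^{-1/2}$, and into \eqref{eq:cont} with $\sigma=d^{-1/3}\log^{1/6}d$. This proves Corollary~\ref{cor:rates}.

In Corollary~\ref{cor:struct} we therefore have $\OPT=M+o(1)$, after stretching the features of ratio $r$ so that their costs agree. The description of $M$ following Definition~\ref{def:match} involves $c_B$ only through $r$, which gives part 1. If $r=1$, matched candidates have equal features, so $M=0$ when $h_A=h_B$. This gives part 2. Part 3 follows from the second statement of Proposition~\ref{prop:lower}.\qed

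\subsection{Proofs from Section~\ref{sec:rand}}

\subsubsection{Proof of Proposition~\ref{prop:easy}}
There is a nonnegative $L\times d$ matrix $W$ with $c_m\cdot v=a_m\cdot Wv$ for all $m$ and $v$. Let $q_m(x)$ and $v_m(x)$ be the acceptance probability and the expected total rise in features of type $(m,x)$ under her best response. Put $t_m(x)=Wv_m(x)$. Her payoff is then $U_m(x)$, and it is nonnegative because she can decline to move. She can also move to any $z\ge x$ before presenting anything, and then behave exactly as $(l,z)$ does. This earns the right side of \eqref{eq:ic}.\qed

\subsubsection{Proof of Theorem~\ref{thm:rev}}
Implied constants depend only on the profiles and $c_{\min}$. Let $a_{\max}$ be the largest entry of the profiles, and let $1/R$ be the smallest. Since $U_m\ge0$, every truthful mechanism has $t_m(x)\in[0,R]^L$.

\medskip\noindent\textbf{Step 1: strict incentives.}
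Put $\beta=1/(2La_{\max}^2)$, and consider the mechanism, constant in $x$, given by
\[
q^\circ_l=1-\beta|a_l|^2/2,\qquad t^\circ_l=\beta(a_{\max}\one-a_l).
\]
Direct calculation gives $U^\circ_m\ge\frac12$ and $q^\circ_l-a_m\cdot t^\circ_l=U^\circ_m-\beta|a_l-a_m|^2/2$. Let $\kappa>0$ be a lower bound on $\beta|a_l-a_m|^2/2$ over $l\ne m$.

Set $\lambda=K_0\sqrt{\eps/\sigma}$, where the constant $K_0$ is chosen below. None of the $O(\eps)$ terms that follow depends on $K_0$. Note that $\lambda\ge K_0\eps$. We may assume $\lambda\le1$, since otherwise the theorem is trivial for $K\ge K_0$. Replace the given mechanism by its mixture with $(q^\circ,t^\circ)$, with weight $\lambda$ on the latter. This changes acceptance probabilities and payoffs by at most $\lambda$. The mixture, which we now call $(q,t)$, has $U_m\ge\lambda/2$ and satisfies, for all $z$ and $w\ge0$,
\begin{equation}\label{eq:strict}
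q_l(z+w)-a_m\cdot t_l(z+w)-c_m\cdot w\le U_m(z)-\lambda\big(\kappa\,\one[l\ne m]+c_m\cdot w\big).
\end{equation}

\medskip\noindent\textbf{Step 2: the classifier.}
Let $I_1,\dots,I_L$ be the abundant sets. We use doors with $I=\bigcup_jI_j$, $N=[d]$, and $\delta=R/n$, which is at most $\sigma$ for large $n$. Take $\eta=\sigma G+\xi'_I$. Let $\mathcal J$ consist of the $(n+1)^L$ sets that meet each $I_j$ in an initial segment, and put
\[
o(J)=\delta\,\big(\#(J\cap I_j)\big)_{j\in[L]}.
\]
These vectors form a grid of spacing $\delta$ in $[0,R]^L$. Each averaged mechanism $(q^J,t^J)$ is continuous. It satisfies \eqref{eq:strict}, because that inequality is linear and invariant under translation.

Call $u$ \emph{good for $(m,x)$} if, for every $J\in\mathcal J$, the three quantities
\[
|q_m^J(x+\xi_J)-\bar q_m(x)|,\qquad\|t_m^J(x+\xi_J)-\bar t_m(x)\|_\infty,\qquad|c_m\cdot e_J-a_m\cdot o(J)|
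\]
are at most $\eps_1$. We claim that some $\eps_1=O(\eps)$ with $\eps_1\ge\delta$ makes $u$ good with probability at least $1-1/n$. Apply Lemma~\ref{lem:door} to $q_m$, to the coordinates of $t_m/R$, and to the vector $c_m$, with $\omega=O(\sqrt{\log n})$ large enough for a union bound over $(L+2)(n+1)^L$ events. The first two deviations are $O(\omega\delta/\sigma)=O(\eps)$, since $\sigma\ge n^{-1/2}$. For the third, $c_m\cdot e_J=\delta c_m\cdot\one_J+c_m\cdot\xi_J$. The first term is $a_m\cdot o(J)+O(\zeta)$, and the second is $O(\omega\delta\sqrt n)=O(\eps)$. This proves the claim.

By Fubini's theorem we can fix a $u$ that is good for all but a $1/n$ fraction of candidates. Say that $(J,l)\in\mathcal J\times[k]$ is \emph{open at $y$} if
\[
y\in\Lambda_J\qquad\text{and}\qquad\|t_l^J(y-\delta\one_J)-o(J)\|_\infty\le2\eps_1 .
\]
Let $f(y)$ be the maximum of $q_l^J(y-\delta\one_J)$ over the pairs open at $y$, and let $f(y)=0$ if there are none. Each pair is open on a closed set, so $f$ is upper semicontinuous and best responses exist.

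\medskip\noindent\textbf{Step 3: best responses.}
Let $u$ be good for $(m,x)$. Choose $J$ with $\|o(J)-\bar t_m(x)\|_\infty\le\delta$. Then $(J,m)$ is open at $x+e_J$, and moving there earns at least $\bar U_m(x)-O(\eps)$. Since $\bar U_m\ge\lambda/2$, this is positive when $K_0$ is large.

Any best response $y$ therefore has $f(y)>0$. Let $(J,l)$ now be an open pair attaining $f(y)$. Write $y=x+e_J+w$ with $w\ge0$, and put $z=x+\xi_J$. Her payoff is
\begin{align*}
q_l^J(z+w)-c_m\cdot e_J-c_m\cdot w
&\le q_l^J(z+w)-a_m\cdot t_l^J(z+w)-c_m\cdot w+O(\eps)\\
&\le U_m^J(z)-\lambda\big(\kappa\,\one[l\ne m]+c_m\cdot w\big)+O(\eps)\\
&\le\bar U_m(x)-\lambda\big(\kappa\,\one[l\ne m]+c_m\cdot w\big)+O(\eps).
\end{align*}
The first line uses goodness and openness, the second uses \eqref{eq:strict}, and the third uses goodness again. Comparing with the lower bound, her payoff is within $O(\eps)$ of $\bar U_m(x)$, and
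\[
\kappa\,\one[l\ne m]+c_m\cdot w=O(\eps/\lambda).
\]
For large $K_0$ this forces $l=m$, and it gives $|w|=O(\eps/\lambda)$. Since $q_m^J$ is $(1/\sigma)$-Lipschitz,
\[
|f(y)-\bar q_m(x)|\le\eps_1+|w|/\sigma=O\big(\sqrt{\eps/\sigma}\big).
\]
Undoing the mixture adds at most $\lambda$ to both errors, which proves the first assertion. The upper bound on $\OPT_{\rm rand}$ follows from \eqref{eq:blur}, with $\varphi$ and $\psi$ both equal to the original acceptance probabilities. The lower bound is Proposition~\ref{prop:easy}.\qed

\subsubsection{Proof of Theorem~\ref{thm:two}}
The costs $(o_A,o_B)$ that a vector of ordeals can impose on the two groups are exactly the nonnegative pairs with $r_-o_B\le o_A\le r_+o_B$.

In a truthful mechanism, $0\le U_m\le q_m\le1$ by definition, and \eqref{eq:ic} with $l=m$ gives the bound on $U_m(z)-U_m(x)$. The ordeals assigned to $(B,x)$ cost her $q_B-U_B$, so they cost $(A,x)$ at most $r_+(q_B-U_B)$. Those assigned to $(A,x)$ cost $(B,x)$ at most $(q_A-U_A)/r_-$. Thus \eqref{eq:ic} with $z=x$ implies
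\begin{equation}\label{eq:cross}
U_A\ge q_B-r_+(q_B-U_B),\qquad U_B\ge q_A-(q_A-U_A)/r_- ,
\end{equation}
which is equivalent to \eqref{eq:two}.

Conversely, take functions satisfying the stated conditions. Assign $(B,x)$ the ordeal of ratio $r_+$, in the amount that costs her $q_B-U_B$. Assign $(A,x)$ the ordeal of ratio $r_-$, in the amount that costs her $q_A-U_A$. By \eqref{eq:cross}, for all $l,m$ and $z\ge x$,
\[
q_l(z)-a_m\cdot t_l(z)\le U_m(z)\le U_m(x)+c_m\cdot(z-x).
\]
Hence the mechanism is truthful.

For part 1, apply Proposition~\ref{prop:easy}. The left inequality in \eqref{eq:two}, together with $q_B\ge U_B$, gives $U_A\ge U_B$. The two outer terms give
\[
(1-r_-)q_A-(1-r_+)q_B\ge(r_+-r_-)U_B\ge0,
\]
which yields the remaining statements.

For part 2, set $U_B\equiv0$ and $U_A\equiv1-r_+$. The conditions then hold for every $q_B$ and every $q_A\ge\rho$ with values in $[0,1]$. Taking $q_B\equiv1$ and $q_A\equiv\rho$ in Theorem~\ref{thm:rev}, for two equally large groups with the same feature distribution, shows that $\rho$ cannot be improved. Taking $q_B=h_B$ and $q_A=\max\{h_A,\rho\}$ gives $\LP\le\rho\,C_{FP}\Pr[m=A,\ h_A(x)=0]$, and \eqref{eq:randrate} completes the proof.\qed

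\end{document}
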